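# The Exact Cost of Bounded Quantum Memory in High-Order Uncertainty Relations for Product Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ systems be measured in independent, uniformly random bases from a finite set. We determine the asymptotic worst-case smooth min-entropy of the outcome for an adversary with $q$ qubits of memory. It has a single-letter formula, which gives $(n-q)/2$ for the BB84 bases and $2(n-q)/3$ for the six-state bases.

We then find the limits of the protocols analysed by Damgård, Fehr, Renner, Salvail and Schaffner, under their definitions and up to $o(n)$ terms. Their oblivious transfer of $\ell$-bit strings is secure exactly when $q+4\ell<n$, and their commitment is strongly binding exactly when $q<n/2$. Both were proved secure there only for $q<n/4$.

A non-interactive protocol with entangled signals reaches $q+2\ell<n$. This is optimal among non-interactive protocols whose honest players have no quantum memory, provided the final classical message is independent of the transmitted qubits or the receiver measures each qubit in a fixed basis. Without this proviso we prove $q+\ell\le n+O(1)$.

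## 1 Introduction

Suppose Alice measures each of $n$ quantum systems in a basis drawn uniformly and independently from a finite set $\mathcal B$, and then announces the bases $\Theta$. How well can an adversary who prepared the systems predict her outcome $X$?

Damgård, Fehr, Renner, Salvail and Schaffner [10] answered this for an adversary who keeps only classical information. The smooth min-entropy is about $hn$, where $h$ is the least average Shannon entropy of a single system.

In their applications the adversary also keeps $q$ qubits, which they account for by subtracting $q$. For the BB84 bases this leaves $n/2-q$. The obvious attack, storing $q$ qubits and measuring the others, leaves $(n-q)/2$. We close this gap for every $\mathcal B$.

***Uncertainty Relation (informal):*** *For a single-system state $\tau$, let $\bar H(\tau)$ be the outcome entropy averaged over $\mathcal B$, and let $H(\tau)$ be its von Neumann entropy. Against $\gamma n$ qubits of memory, the worst-case smooth min-entropy rate is*
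$$h_{\mathcal B}(\gamma)=\min\Big\{\sum_u p_u\big(\bar H(\tau_u)-H(\tau_u)\big)\;:\;\sum_u p_uH(\tau_u)\le\gamma\Big\},\tag{1}$$
*where the minimum is over ensembles $\{p_u,\tau_u\}$.*

A stored qubit is thus worth $1/2$ bit for BB84 and $2/3$ bit for the six-state bases. For some other sets the first stored qubits are worth a full bit each, and the subtraction in [10] is optimal to first order.

**Application I: Oblivious Transfer.** The protocol of [10] uses $n$ BB84 states to transfer one of two $\ell$-bit strings. It is proved secure there for $q\lesssim n/4-2\ell$, and an improvement to $n/4-\ell$ is announced. We prove the following in Sect. 4.

***Non-Interactive 1-2 OT:*** *Up to $o(n)$, the protocol of [10] is secure if and only if $q<n-4\ell$. A protocol with the same receiver measurements and entangled signals is secure for $q<n-2\ell$. No non-interactive protocol with memoryless honest players does better if its announcement is independent of the qubits, or if its receiver measures each qubit in a basis fixed by his choice bit.*

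Both protocols satisfy both hypotheses of the lower bound. Under the first hypothesis, the encoding and the honest measurements may be arbitrary. The attack invents an announcement and decodes part of both strings for it. This compresses the state by about $2\ell$ qubits, yet hides fewer than $\ell$ bits of each real string.

**Application II: Bit Commitment.** The scheme of [11] is shown in [10] to satisfy a strong binding condition for $q\lesssim n/4$. Later work still uses this bound [16]. In Sect. 5 we show that the threshold for this condition is $n/2$.

**Application III: Quantum Key Distribution.** The analysis in [10] bounds Eve's knowledge from her memory size alone. Section 6 gives the optimal bound of this kind for the BB84 and six-state protocols. At the same key rate it tolerates $4$ and $4.5$ times as much memory, respectively.

**History and Related Work.** For the von Neumann entropy, the value $(n-q)/2$ follows from the relation of Berta et al. [3]. Privacy amplification needs min-entropy, however. Ng, Berta and Wehner [18] improved the finite-size terms of [10] for classical side information. König, Wehner and Wullschleger [17] obtained oblivious transfer for $q\lesssim n/2$ with an interactive protocol. Berta, Fawzi and Wehner [4] treated the six-state bases with quantum side information.

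The closest result is that of Dupuis, Fawzi and Wehner [15], whose bounds remain positive up to $q=n-O(\log^2n)$. Those bounds, like the ones in [4], pass through the collision entropy. The obvious attack brings that entropy down to $0.415(n-q)$ for BB84 and $0.585(n-q)$ for the six-state bases, so this route cannot give (1).

Our proof approximates a product projector by a low-degree polynomial. We take this device from Beigi and Tomamichel [2]. They use it for quantum versions of the blowing-up lemma [1] and for strong converses to channel coding (see also [7]). We apply it to the adversary's guessing strategy, keeping the size of the memory fixed. Other borrowed ideas are credited where they occur.

## 2 Preliminaries

### 2.1 Notation and Terminology

All registers are finite, and logarithms are binary. We write $H$ for Shannon and von Neumann entropy, $H_{\rm bin}$ for the binary entropy, $\|\cdot\|$ for the operator norm, and $\delta(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The positive part of a Hermitian operator $a$ is $a_+$. The computational and Hadamard bases are $+$ and $\times$.

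A cq-state is written $\rho_{XR}=\sum_x|x\rangle\langle x|\otimes\rho_x$, with $\operatorname{tr}\rho_x=P_X(x)$. When the memory bound applies, the adversary holds an unrestricted classical register $Z$ and a register $E$ of $q$ qubits.

As in [10], a player who sends a random basis state may instead send halves of EPR pairs and measure the other halves, $A$, after the memory bound. The adversary then produces a state $\rho_{AZE}$ that is independent of the basis.

### 2.2 Smooth Min-Entropy and Lists

We write $H_\infty^\varepsilon(X|R)\ge k$ if there are a cq-operator $\tilde\rho\ge0$ of trace at most $1$ and a state $\sigma$ with
$$\|\rho-\tilde\rho\|_1\le\varepsilon,\qquad \tilde\rho_x\le2^{-k}\sigma\quad\text{for all }x.$$
By dephasing, classical parts of $R$ may be taken to be classical in $\tilde\rho$ and $\sigma$ too.

**Definition 2.1.** A *list of size $N$* for $X$ is a family of operators $0\le T_x\le1$ on $R$ with $\sum_xT_x\le N$. It *succeeds* with probability $\sum_x\operatorname{tr}T_x\rho_x$ and *fails* otherwise.

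**Lemma 2.2.** *Let $X$ take values in $\mathcal X$, and let $k\ge0$.*

*(a) If every list of size $2^k$ succeeds with probability at most $\eta$, then $H_\infty^{\sqrt{8\eta}}(X|R)\ge k$.*

*(b) If some list of size $2^k$ fails with probability at most $\eta$, then $H(X|R)\le k+1+\eta\log|\mathcal X|$.*

*Proof.* (a) By the minimax theorem,
$$\min_\sigma\sum_x\operatorname{tr}(\rho_x-2^{-k}\sigma)_+=\max_{0\le T_x\le1}\Big(\sum_x\operatorname{tr}T_x\rho_x-2^{-k}\Big\|\sum_xT_x\Big\|\Big).$$
The bracket is at most $\eta$ for a list of size $2^k$, and negative for any other family. Hence $\rho\le2^{-k}1\otimes\sigma+\Delta$ for some $\Delta\ge0$ with $\operatorname{tr}\Delta\le\eta$. By [13, Lemma 5], such an inequality implies smooth min-entropy at least $k$ with $\varepsilon=\sqrt{8\operatorname{tr}\Delta}$.

(b) Let $p$ be the success probability. Data processing for the relative entropy gives
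$$-H(X|R)=D(\rho_{XR}\|1\otimes\rho_R)\ge p\log\frac p{2^k}+(1-p)\log\frac{1-p}{|\mathcal X|}.\qquad\square$$

The next lemma merges several lists into one.

**Lemma 2.3.** *Let $F_x\ge0$ with $\sum_xF_x\le N$, and let $P_x$ be the spectral projector of $F_x$ for $[\nu^2,\infty)$, where $\nu>0$. Then $(P_x)$ is a list of size $N/\nu^2$. Moreover, $\|(1-P_x)T\|\le\nu$ whenever $0\le T\le1$ and $T\le F_x$.*

*Proof.* We have $P_x\le F_x/\nu^2$ and $(1-P_x)T^2(1-P_x)\le(1-P_x)F_x(1-P_x)\le\nu^2$. $\square$

### 2.3 Polynomial Approximation

The OR of $n$ bits can be approximated within $\zeta$ by a polynomial of degree $O(\sqrt{n\log(1/\zeta)})$ [6]. We use the symmetrized form of this result.

**Lemma 2.4 ([6]).** *There is a constant $0<c_0\le1$ such that, for all integers $1\le w\le n$, some real polynomial $p$ of degree at most $w$ satisfies $|p(0)-1|\le\zeta$ and $|p(j)|\le\zeta$ for $j=1,\dots,n$, where $\zeta=2^{1-c_0w^2/n}$.*

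## 3 The Uncertainty Relation

We first show that, for a given memory size, the worst-case smooth min-entropy is almost as large as the worst-case von Neumann entropy. We allow general measurements because Sect. 6 needs them.

For each $\vartheta$ in a finite set $\mathcal T$, let $\{M_{\vartheta,x}\}_{x\in\mathcal X}$ be a POVM on $\mathbb C^d$. Put $\Omega=\mathcal T\times\mathcal X$. Let $\Theta$ be uniform on $\mathcal T^n$, and let $X$ be the outcome of measuring $A=A_1\cdots A_n$ accordingly. Let $\mu(n,q)$ be the minimum of $H(X|\Theta E)$ over pure states of $A$ and a $q$-qubit register $E$.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\lambda<\frac12$, and let $n$ be sufficiently large in terms of $\lambda$ and $|\Omega|$. Then every state $\rho_{AZE}$ with classical $Z$ and $q$-qubit $E$ satisfies*
$$H_\infty^\varepsilon(X|\Theta ZE)\ge\mu(n,q)-\lambda n,\qquad\varepsilon=2^{-c\lambda^2n/\log^2(|\Omega|/\lambda)}.$$

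*Proof.* Put $k=\mu(n,q)-\lambda n$. We may assume $k\ge0$. By Lemma 2.2(a), it suffices to bound the success probability of a list of size $2^k$. We show that if this probability is not tiny, then a slightly longer list succeeds almost surely on some pure state of $AE$.

Dephase the list on $\Theta Z$ and fix the value of $Z$. This leaves operators $0\le T_\omega\le1$ on $E$, indexed by $\omega=(\theta,x)\in\Omega^n$, with $\sum_xT_{\theta,x}\le2^k$ for each $\theta$. Define
$$J=\sum_{(\vartheta,x)\in\Omega}|\vartheta,x\rangle\otimes\sqrt{M_{\vartheta,x}/|\mathcal T|},\qquad V=J^{\otimes n}\otimes1_E,\qquad T=\sum_\omega|\omega\rangle\langle\omega|\otimes1_A\otimes T_\omega.$$
Both $J$ and $V$ are isometries. The success probability is at most $\eta=\|V^*TV\|$. Let $\psi$ be a unit eigenvector of $V^*TV$ for $\eta$, and put $\Pi=VV^*$. Then
$$\Pi TV\psi=\eta V\psi.\tag2$$

The operator $G=\sum_i(1-JJ^*)_i$ has spectrum in $\{0,\dots,n\}$, and $\Pi$ projects onto its kernel. Take $p$ and $\zeta$ from Lemma 2.4, for a degree $w$ chosen below, and put $Y=p(G)$. Then $\|Y-\Pi\|\le\zeta$ and $\|Y\|\le3$.

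The operator $Y$ is a sum of terms that each act on at most $w$ sites. Its blocks $Y_{\omega\omega'}=\langle\omega|Y|\omega'\rangle$ therefore vanish when $\omega$ and $\omega'$ differ in more than $w$ places. They also act trivially on $E$.

Identify $\mathcal T$ and $\mathcal X$ with cyclic groups. Let $\mathcal S\subseteq\Omega^n$ be the Hamming ball of radius $w$ around $0$, and let $v=|\mathcal S|$. The operators $F_\omega=\sum_{e\in\mathcal S}T_{\omega+e}$ satisfy $\sum_xF_{\theta,x}\le v2^k$ for each $\theta$. Lemma 2.3 with $\nu=\zeta/v$ gives a list $(P_\omega)$ of size $2^kv^3/\zeta^2$ such that
$$\|(1-P_\omega)T_{\omega+e}\|\le\zeta/v\qquad(e\in\mathcal S).$$

Form $P$ from the $P_\omega$ as $T$ was formed from the $T_\omega$. The nonzero blocks of $(1-P)YT$ are $Y_{\omega,\omega+e}\otimes(1-P_\omega)T_{\omega+e}$. For fixed $e$ they lie in distinct rows and columns, so they form an operator of norm at most $3\zeta/v$. Summing over $e$ gives $\|(1-P)YT\|\le3\zeta$, and hence $\|(1-P)\Pi T\|\le4\zeta$. By (2),
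$$\|(1-P)V\psi\|\le4\zeta/\eta.$$

Suppose $\eta>4\sqrt\zeta$. Then the list $(P_\omega)$ fails on $\psi$ with probability at most $\zeta$. Lemma 2.2(b) gives
$$\mu(n,q)\le k+3\log v+2\log(1/\zeta)+1+\zeta n\log|\mathcal X|.\tag3$$

Choose $w=\lfloor c_1\lambda n/\log(|\Omega|/\lambda)\rfloor$ with a small absolute constant $c_1$. Since $v\le(\mathrm en|\Omega|/w)^w$, both $3\log v$ and $2\log(1/\zeta)$ are at most $\lambda n/4$. For large $n$, the last two terms of (3) add up to less than $\lambda n/2$. This contradicts the choice of $k$. Thus $\eta\le4\sqrt\zeta$, and Lemma 2.2(a) gives the stated $\varepsilon$. $\square$

We now compute $\mu(n,q)$ for measurements in orthonormal bases.

**Definition 3.2.** Let $\mathcal B$ be a finite set of orthonormal bases of $\mathbb C^d$. For a state $\tau$, put $\bar H(\tau)=|\mathcal B|^{-1}\sum_{\vartheta\in\mathcal B}H(P_\vartheta)$, where $P_\vartheta$ is the outcome distribution of $\tau$ in basis $\vartheta$. For $\gamma\ge0$, define $h_{\mathcal B}(\gamma)$ by (1).

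In particular, $h=h_{\mathcal B}(0)$ is the best average entropic uncertainty bound in the sense of [10].

**Theorem 3.3.** *Let $X$ be obtained by measuring in a uniformly random basis $\Theta\in\mathcal B^n$. With $\lambda,n,\varepsilon$ as in Theorem 3.1 and $|\Omega|=d|\mathcal B|$, every state $\rho_{AZE}$ with classical $Z$ and $q$-qubit $E$ satisfies*
$$H_\infty^\varepsilon(X|\Theta ZE)\ge\big(h_{\mathcal B}(q/n)-\lambda\big)n.$$
*Conversely, for each $\gamma\ge0$ there are states with $q=\lfloor\gamma n\rfloor$ for which $H_\infty^\varepsilon(X|\Theta E)\le h_{\mathcal B}(\gamma)n+o(n)$ whenever $\varepsilon=o(1)$.*

*Proof.* Let $\mathcal C$ be the convex hull of the pairs $(\bar H(\tau),H(\tau))$. We first claim that
$$h_{\mathcal B}(\gamma)=\min_{(a,s)\in\mathcal C}\big(a-\min\{s,\gamma\}\big).\tag4$$
Restricted to $s\le\gamma$, this is (1). Suppose instead that $s>\gamma$. Decomposing the states of the ensemble into eigenvectors gives a point $(a',0)\in\mathcal C$, and $a'\le a$ by concavity of $\bar H$. Mixing it with $(a,s)$ gives a point $(a'',\gamma)$ with $a''\le a$. This proves (4).

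Take a pure state of $AE$. Given $\Theta$ and $X$, the state of $E$ is pure. Hence
$$H(X|\Theta E)=H(X|\Theta)-H(A),\qquad H(A)=H(E)\le q.\tag5$$
Consider the ensemble of states of $A_i$ conditioned on $X_{<i}\Theta_{<i}$, with $i$ uniform. Let $(a,s)$ be its point in $\mathcal C$. The chain rule and data processing give
$$na=H(X|\Theta),\qquad ns=\sum_iH(A_i|X_{<i}\Theta_{<i})\ge\sum_iH(A_i|A_{<i})=H(A).$$
So $H(A)\le\min\{ns,q\}$. By (4) and (5), $\mu(n,q)\ge nh_{\mathcal B}(q/n)$, and Theorem 3.1 applies.

For the converse, take a finite ensemble attaining (1), with point $(a,s)$ and $s\le\gamma$. On $n'=n-\lceil n^{3/4}\rceil$ systems, prepare a product of the $\tau_u$ in proportions $p_u$, up to rounding. Put the other systems in a pure state, and purify.

If $s=0$, no memory is needed. Otherwise, project onto the typical subspace. This changes the state by $o(1)$ and leaves Schmidt rank $2^{sn'+O(n^{2/3})}\le2^{\lfloor\gamma n\rfloor}$. By (5) and Fannes' inequality, $H(X|\Theta E)=n(a-s)+o(n)$. Min-entropy is at most von Neumann entropy, and by the Alicki–Fannes inequality, smoothing by $o(1)$ changes the latter by $o(n)$. $\square$

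**Corollary 3.4.** *For $0\le\gamma\le1$, the BB84 bases have $h_{\mathcal B}(\gamma)=\frac12(1-\gamma)$ and the six-state bases have $h_{\mathcal B}(\gamma)=\frac23(1-\gamma)$.*

*Proof.* Let $\mathcal B$ consist of $b\in\{2,3\}$ Pauli bases. The function $f(t)=1-H_{\rm bin}(\frac{1+t}2)$ is a power series in $t^2$ with nonnegative coefficients and no constant term. A Bloch vector $r$ therefore satisfies $\sum_if(r_i)\le f(|r|)$. This is the known inequality [3, 9]
$$\bar H(\tau)-H(\tau)\ge(1-1/b)(1-H(\tau)).$$
Equality holds for a basis state and for the fully mixed state. The ensemble of these two, with weights $1-\gamma$ and $\gamma$, attains (1). $\square$

*Remark 3.5.* The function $h_{\mathcal B}$ need not be linear. Suppose $h$ is attained by a pure state $\psi$ whose outcome probabilities are all nonzero. This happens for two distinct, sufficiently close qubit bases, where the state midway between them beats every basis vector. Then $\tau=(1-t)\psi+t\psi^\perp$ has $\bar H(\tau)=h+O(t)$ and $H(\tau)=H_{\rm bin}(t)$. Hence $h_{\mathcal B}(\gamma)=h-\gamma+o(\gamma)$ as $\gamma\to0$, which matches the bound $hn-q$ of [10] to first order.

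## 4 Application: Oblivious Transfer

### 4.1 The Definition

In randomized 1-2 OT, the sender obtains $S_0,S_1\in\{0,1\}^\ell$, and a receiver with choice bit $c$ obtains $S_c$. We put $L=2^\ell\ge2$ and use the conditions of [10].

**Definition 4.1.** A protocol is *$\varepsilon$-correct* if the honest receiver errs with probability at most $\varepsilon$. It is *perfectly receiver-secure* if, for every sender, there are strings $S_0',S_1'$ such that the receiver outputs $S'_c$, and these strings together with the sender's state are independent of $c$.

It is *$\varepsilon$-sender-secure against $q$ qubits* if, for every receiver with that memory bound and final state $R$, the state $\rho_{S_0S_1R}$ has an extension by a classical bit $C'$ with
$$\delta\big(\rho_{S_{1-C'}S_{C'}C'R},\ \tfrac1L1\otimes\rho_{S_{C'}C'R}\big)\le\varepsilon.$$

Processing $R$ preserves the last condition. In security proofs we may therefore let $R$ consist of $Z$, $E$ and the sender's announcement.

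We use one criterion for attacks and one for security.

**Lemma 4.2.** *Suppose a receiver has lists for $S_0$ and for $S_1$, each of size $\beta L$ and each failing with probability at most $\eta$. Then sender-security requires $\varepsilon\ge1-2\eta-\beta$.*

*Proof.* Read $C'$ and test the list for $S_{1-C'}$. On the real state, the test fails with probability at most $2\eta$. On the ideal state, it succeeds with probability at most $\beta$. $\square$

Call a family of Hermitian operators $W_{s_0s_1}$ on $R$ a *witness* if all have norm at most $1$ and all the sums $\sum_{s_0}W_{s_0s_1}$ and $\sum_{s_1}W_{s_0s_1}$ are positive semidefinite. Its *value* is $\sum_{s_0,s_1}\operatorname{tr}W_{s_0s_1}\rho_{s_0s_1}$. Witnesses play the role that non-degenerate linear functions play for classical receivers in [12].

**Lemma 4.3.** *If every witness has value at least $-\eta$, then the sender-security condition holds with $\varepsilon=2\sqrt{2\eta}$.*

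*Proof.* Assume $\eta<1$. Consider the closed convex cone of operators
$$\sigma^0_{S_0R}\otimes1_{S_1}/L+\sigma^1_{S_1R}\otimes1_{S_0}/L$$
with positive cq-operators $\sigma^0,\sigma^1$. The witnesses are the elements of norm at most $1$ in the dual cone. By duality, some $\sigma$ in the cone has $\|\rho-\sigma\|_1\le\eta$. After normalizing, $\delta(\rho,\sigma)\le\eta$.

Labelling the two summands by $C'$ gives an extension of $\sigma$ that satisfies the condition exactly. By Uhlmann's theorem, $\rho$ has an extension within trace distance $\sqrt{2\eta}$ of it. Dephase the classical registers, including $C'$, and apply the triangle inequality. $\square$

### 4.2 Two Operator Inequalities

Let $f$ be drawn from a two-universal family with range $\{0,1\}^\ell$, and let $s$ be an independent uniform string. Put $\phi_x=L\cdot[f(x)=s]-1$. For any function $W$,
$$\mathbb E_fW(f,f(x))=\mathbb E_{f,s}\big[(1+\phi_x)W(f,s)\big].\tag6$$

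**Lemma 4.4.** *The Gram matrix of the $\phi_x$ has norm at most $2L$. If real random variables $\chi_i$ have a Gram matrix of norm at most $N$, and $W$ is a random Hermitian operator with $\|W\|\le1$, then $\sum_i(\mathbb E[\chi_iW])^2\le N$.*

*Proof.* The Gram matrix $\Gamma$ has entries $L\Pr[f(x)=f(x')]-1$. These equal $L-1$ on the diagonal and are nonpositive elsewhere. For a real vector $v$ with entrywise absolute value $|v|$, it follows that
$$v^T\Gamma v+|v|^T\Gamma|v|\le2(L-1)\|v\|^2.$$
The second term is nonnegative, which proves the first claim. The second claim is Bessel's inequality $\sum_i\|\mathbb E[\chi_iW\psi]\|^2\le N\,\mathbb E\|W\psi\|^2$, applied to every vector $\psi$. $\square$

**Lemma 4.5.** *Let $\{P_x\}$ and $\{Q_y\}$ be projective measurements on one register. On another, let $0\le m\le1$, and let $a_x,b_y$ be Hermitian with*
$$m+a_x\ge0,\qquad m+b_y\ge0,\qquad\sum_xa_x^2\le2L,\qquad\sum_yb_y^2\le2L.$$
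*For $0<t\le1$ put $r=(m+t)^{1/2}$. There are $u_x,v_y\ge0$ with $\sum_xu_x^2\le 2L/t^2$ and $\sum_yv_y^2\le2L/t^2$ such that $U=\sum_xP_x\otimes u_x$ and $V=\sum_yQ_y\otimes v_y$ satisfy*
$$m+\sum_xP_x\otimes a_x+\sum_yQ_y\otimes b_y\ \ge\ -t-r(UV+VU)r.$$

*Proof.* Take $u_x=(-r^{-1}a_xr^{-1})_+$ and $v_y=(-r^{-1}b_yr^{-1})_+$. The bounds on the sums of squares follow from $r^{-2}\le1/t$. Since $-a_x\le r^2$ and $-b_y\le r^2$, we have $0\le U,V\le1$. The left side of the claim is at least $r(1-U-V)r-t$. Finally, $(U+V-1)^2\ge0$ gives
$$U+V-1\le(U+V)^2-(U+V)\le UV+VU.\qquad\square$$

### 4.3 The BB84 Protocol

We recall the protocol of [10]. The bit values $0$ and $1$ correspond to the bases $+$ and $\times$.

> 1. The sender encodes a uniform $x\in\{0,1\}^n$ in uniform bases $\theta\in\{+,\times\}^n$ and sends the qubits.
> 2. The receiver measures every qubit in basis $c$. The memory bound then applies.
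> 3. The sender announces $\theta$ and independent two-universal functions $f_0,f_1$. She outputs $s_b=f_b(x|_{I_b})$, where $I_b$ is the set of positions with basis $b$ and substrings are padded with zeros.
> 4. The receiver applies $f_c$ to his outcomes on $I_c$.

**Theorem 4.6.** *Let $q\le n$. If $n-q-4\ell\in\Omega(n)$, this protocol is $2^{-\Omega(n)}$-sender-secure against $q$ qubits. If $q+4\ell-n\in\Omega(n)$, it is $\varepsilon$-sender-secure only for $\varepsilon\ge1-o(1)$.*

*Proof.* Let $X_0,X_1$ be the two substrings. Given $\Theta$, they determine $X$. Theorem 3.3 and Corollary 3.4 let us replace the state, at exponentially small cost, by operators
$$\tilde\rho_{xy}\le2^{-k}\sigma,\qquad k=(n-q)/2-\lambda n,$$
on $\Theta ZE$. Here $x,y$ are the values of $X_0,X_1$. For small enough $\lambda$, the number $\xi=L2^{-k/2}$ is exponentially small.

Take a witness and dephase it on the hash functions. Regard it as a random operator $W$ on $\Theta ZE$, depending on $f_0,f_1$ and on independent uniform $s_0,s_1$. Let $\phi_x$ and $\phi'_y$ be the functions of Sect. 4.2 for $(f_0,s_0)$ and $(f_1,s_1)$. By (6), the value of the witness is
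$$\sum_{x,y}\operatorname{tr}\tilde\rho_{xy}(m+a_x+b_y+d_{xy}),$$
where
$$m=\mathbb EW,\qquad a_x=\mathbb E[\phi_xW],\qquad b_y=\mathbb E[\phi'_yW],\qquad d_{xy}=\mathbb E[\phi_x\phi'_yW].$$

By (6) and the definition of a witness, $m$, $m+a_x$ and $m+b_y$ are positive. Lemma 4.4 supplies the other hypotheses of Lemma 4.5. It also gives $\sum d_{xy}^2\le4L^2$, because the Gram matrix of the products $\phi_x\phi'_y$ is a tensor product.

Apply Lemma 4.5 with the measurements that read $X_0$ and $X_1$. Cauchy–Schwarz and $r^2\le2$ give
$$\Big|\sum\operatorname{tr}\tilde\rho_{xy}d_{xy}\Big|\le\Big(2^{-k}\sum\operatorname{tr}\sigma d_{xy}^2\Big)^{1/2}\le2\xi,$$
$$\Big|\sum\operatorname{tr}\tilde\rho_{xy}\,ru_xv_yr\Big|\le\sqrt2\,\Big(2^{-k}\sum\operatorname{tr}\sigma\,ru_xv_y^2u_xr\Big)^{1/2}\le4\xi/t^2.$$
The value is therefore at least $-t-8\xi/t^2-2\xi$. Take $t=\xi^{1/3}$ and apply Lemma 4.3.

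For the attack, store $q$ qubits. Measure half of the others in $+$ and the rest in $\times$. Once $\theta$ is known, measure the stored qubits correctly. With probability $1-o(1)$, at most $(n-q)/4+n^{2/3}$ bits of each $X_b$ are unknown. Hashing all completions gives lists of size $o(L)$ for both strings, and Lemma 4.2 applies. $\square$

### 4.4 A Protocol with Twice the Rate

In the protocol above, half of the honest receiver's outcomes are useless to him, and a dishonest receiver can learn half of each substring. The following protocol avoids the second loss. Its signals are mixtures of coset states, familiar from unclonable cryptography [8]. Assume $2\ell\le n$.

> 1. The sender picks uniform $s_0,s_1\in\{0,1\}^\ell$, $z\in\{0,1\}^{n-2\ell}$ and $G\in GL_n(\mathbb F_2)$. She applies $|x\rangle\mapsto|G^{-1}x\rangle$ to $|s_0\rangle_+|s_1\rangle_\times|z\rangle_+$ and sends the result.
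> 2. The receiver measures every qubit in basis $c$ and obtains $x'$. The memory bound then applies.
> 3. The sender announces $G$ and outputs $s_0,s_1$. Let $G_0$ consist of rows $1,\dots,\ell$ of $G$, and $G_1$ of rows $\ell+1,\dots,2\ell$ of $(G^{-1})^T$.
> 4. The receiver outputs $G_cx'$. He treats a singular $G$ as the identity.

The sender needs CNOT gates, but neither honest player stores qubits across the memory bound.

**Theorem 4.7.** *This protocol is perfectly correct and perfectly receiver-secure. It is $\varepsilon$-sender-secure against $q$ qubits for $\varepsilon=10\cdot2^{-(n-q-2\ell)/12}$.*

*Proof.* The map in step 1 takes $|y\rangle_\times$ to $|G^Ty\rangle_\times$, which gives correctness.

Let $P_x=|x\rangle\langle x|_+$ and $Q_y=|y\rangle\langle y|_\times$. Define $\Pi^0_s=\sum_{G_0x=s}P_x$ and $\Pi^1_s=\sum_{G_1y=s}Q_y$. These projectors commute because $G_0G_1^T=0$. A receiver with unlimited memory could thus wait for $G$ and measure both families. His outcomes serve as $S'_0,S'_1$, which proves receiver-security.

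For sender-security, let $\xi=L2^{(q-n)/2}$. We may assume $\xi\le1$. In the EPR version, the sender obtains her outputs by measuring $\{\Pi^0_{s_0}\Pi^1_{s_1}\}$ on $A$. Fix the value of $Z$. Regard a witness as a random operator $W$ on $E$, depending on $G$ and on independent uniform $s_0,s_1$.

Each of $G_0$ and $G_1$ is two-universal. Define $\phi_x,\phi'_y,m,a_x,b_y$ from them as before, so that Lemma 4.5 applies. Since $L\Pi^0_{s_0}=1+\sum_x\phi_xP_x$, and likewise for $\Pi^1_{s_1}$, the value of the witness is the expectation in $\rho_{AE}$ of
$$m+\sum_xP_x\otimes a_x+\sum_yQ_y\otimes b_y+D,\qquad D=\mathbb E\big[(L\Pi^0_{s_0}-1)(L\Pi^1_{s_1}-1)\otimes W\big].$$
As $\operatorname{tr}P_xQ_y=2^{-n}$, the operators of Lemma 4.5 satisfy
$$\|UV\|^2\le\operatorname{tr}U^2V^2=2^{-n}\operatorname{tr}\Big(\sum_xu_x^2\sum_yv_y^2\Big)\le(2\xi/t^2)^2.$$

To bound $D$, expand it in Pauli operators:
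$$D=\sum_{e,e'}\sigma_z^e\sigma_x^{e'}\otimes\mathbb E[\chi_{ee'}W].$$
The sum is over the $N=(2^n-1)(2^{n-1}-1)\ge4^n/8$ pairs of nonzero vectors with $e\cdot e'=0$. Here $\chi_{ee'}=(-1)^{\alpha\cdot s_0+\beta\cdot s_1}$ if $(e,e')=(G_0^T\alpha,G_1^T\beta)$, and $\chi_{ee'}=0$ if there are no such $\alpha,\beta$.

Averaging over $s_0,s_1$ shows that the $\chi_{ee'}$ are orthogonal. For fixed nonzero $\alpha,\beta$, the pair $(G_0^T\alpha,G_1^T\beta)$ is uniform among the $N$ pairs, since $GL_n(\mathbb F_2)$ is transitive on pairs of a nonzero functional and a nonzero vector in its kernel. Thus $\mathbb E\chi_{ee'}^2=(L-1)^2/N$. Lemma 4.4 gives
$$\|D\|^2\le\operatorname{tr}D^2\le2^{n+q}L^2/N\le8\xi^2.$$

With $t=\xi^{1/3}$, every witness has value at least $-t-8\xi/t^2-3\xi\ge-12\xi^{1/3}$. Lemma 4.3 completes the proof. $\square$

### 4.5 The Lower Bound

In a *non-interactive protocol*, the sender draws classical variables $(K,S_0,S_1)$ and sends an $n$-qubit register $A$ whose state depends on them. After the memory bound she announces $K$. The honest receiver measures $A$ with an arbitrary POVM depending on $c$. He later computes his output from the outcome and $K$.

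**Theorem 4.8.** *There are absolute constants $\varepsilon_0>0$ and $C_0$ such that every non-interactive protocol that is $\varepsilon_0$-correct and $\varepsilon_0$-sender-secure against $q$ qubits satisfies $q+\ell\le n+C_0$. It satisfies*
$$q+2\ell\le n+C_0$$
*if, in addition, either (i) $\rho_{KA}=\rho_K\otimes\rho_A$, or (ii) the honest receiver measures each qubit in an orthonormal basis determined by $c$ and its position.*

The proof is in Appendix A. Condition (i) covers every protocol that encodes a uniform string in a random basis of the whole space and then announces the basis and independently chosen hash functions. Within this class, and for any sufficiently small constant error, Theorems 4.7 and 4.8 determine the tolerable memory up to an additive constant.

## 5 Application: Quantum Bit Commitment

In the scheme of [11], the verifier sends a uniform $x$ in uniform BB84 bases $\theta$ and keeps $V=(\theta,x)$. To commit to $b$, the committer measures everything in basis $b$. After the memory bound, he opens by sending $b$ and his outcome $x'$. The verifier checks that $x'|_{I_b}=x|_{I_b}$.

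Following [10], the scheme is *$\varepsilon$-binding* if, for every committer, there is a bit $B'$ drawn from a distribution $P_{B'|VZ}$ with the following property. Conditioned on $B'=b$, no strategy opens $1-b$ with probability more than $\varepsilon$.

**Theorem 5.1.** *Let $q\le n$. If $n/2-q\in\Omega(n)$, the scheme is $2^{-\Omega(n)}$-binding against $q$ qubits. If $q-n/2\in\Omega(n)$, it is $\varepsilon$-binding only for $\varepsilon\ge\frac12-o(1)$.*

*Proof.* Fix the value of $Z$. A strategy for opening $b$ is a POVM $\{M^b_{x'}\}$ on $E$. Let $p_b(v)$ be its acceptance probability given $V=v$. We claim that, for all pairs of strategies,
$$\mathbb E\min\{p_0(V),p_1(V)\}\le\eta=2^{-\Omega(n)}.\tag7$$

Fix a small $\lambda>0$. Let $\mathcal L_\theta$ be the set of strings $y$ on $I_1$ with $\sum_{x':\,x'|_{I_1}=y}\operatorname{tr}M^1_{x'}\ge2^{-\lambda n}$. The traces sum to $2^q$, so $|\mathcal L_\theta|\le2^{q+\lambda n}$. If $x|_{I_1}\notin\mathcal L_\theta$, then $p_1(v)<2^{-\lambda n}$. It remains to bound the probability that the opening of $0$ is accepted and $x|_{I_1}\in\mathcal L_\theta$.

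We use a sampling argument in the style of [5]. In the EPR version, measure $M^0$ first and fix its outcome $x'$. The state of $A$ is independent of $\theta$, and by convexity we may take it to be a vector $\varphi$. Write $\varphi=\varphi_{\rm near}+\varphi_{\rm far}$, where $\varphi_{\rm near}$ is the part on computational strings within distance $\lambda n$ of $x'$.

Let $P_\theta$ be the projector for the event in question. It is dominated by the projector onto strings that agree with $x'$ on $I_0$. Hence $\mathbb E_\theta\|P_\theta\varphi_{\rm far}\|^2\le2^{-\lambda n}$. The vector $\varphi_{\rm near}$ has at most $2^{H_{\rm bin}(\lambda)n}$ terms, so Cauchy–Schwarz gives
$$\|P_\theta\varphi_{\rm near}\|^2\le|\mathcal L_\theta|\,2^{H_{\rm bin}(\lambda)n-|I_1|}.$$
Except with exponentially small probability, $|I_1|\ge(\frac12-\lambda)n$. For small enough $\lambda$, this proves (7).

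For $\pi(v)\in[0,1]$, the expression $\mathbb E[\pi p_1+(1-\pi)p_0]$ is affine in $\pi$ and in $(M^0,M^1)$. By (7) and the minimax theorem, a single $\pi$ keeps it at most $\eta$ for all strategies. Let $B'=0$ with probability $\pi(V)$, choosing $\pi$ in this way for each value of $Z$.

If both values of $B'$ have overall probability at least $\sqrt\eta$, the condition holds with $\varepsilon=\sqrt\eta$. Otherwise replace $B'$ by its more likely value, and it holds with $\varepsilon=\eta+\sqrt\eta$.

For the converse, commit honestly to a uniform bit $b$ and pick a uniform $G\in GL_n(\mathbb F_2)$. Let $Z$ consist of $G$ and the first $n-q+1$ bits of $Gx'$. Put $b$ and the other $q-1$ bits in $E$.

Given $(V,b)$, the string $x'$ is uniform on a set of size $2^{|I_{1-b}|}$, and $|I_{1-b}|=n/2\pm o(n)$ with probability $1-o(1)$. By the leftover hash lemma, $Z$ is within $o(1)$ of being independent of $(V,b)$. Every $B'$ therefore differs from $b$ with probability $\frac12-o(1)$. The committer can always recover $x'$ and open $b$. $\square$

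The converse is a limit of this definition, which does not let $B'$ depend on $E$. The committer in the attack cannot change his bit.

## 6 Application: Quantum Key Distribution

Let Alice send $N$ qubits using $b\in\{2,3\}$ Pauli bases, and put $h=1-1/b$. Alice and Bob choose uniform bases $\Theta,\Theta'$ independently and keep the set $S$ of positions where they agree. Eve holds $Z$ and $q\le N$ qubits when the bases are announced.

**Theorem 6.1.** *For every fixed $\lambda>0$, the sifted key satisfies*
$$H_\infty^\varepsilon(X_S|\Theta\Theta'ZE)\ge h(N-q)/b-\lambda N$$
*with $\varepsilon=2^{-\Omega(N)}$. The leading term is optimal when nothing is assumed about Eve except her memory bound.*

*Proof.* Apply Theorem 3.1 with $\mathcal T=\mathcal B^2$, using a measurement with constant outcome when the two bases differ. The chain rule gives, for fixed $\theta$ and $S$,
$$H(X_S|E)\ge\sum_{i\in S}H(X_i|X_{<i}E).$$
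Each position lies in $S$ with probability $1/b$, independently of $\Theta$. Hence $H(X_S|\Theta\Theta'E)\ge H(X|\Theta E)/b$. This is at least $h(N-q)/b$ by the proof of Theorem 3.3 and Corollary 3.4. Eve attains it by storing $q$ qubits and measuring the others in $+$. $\square$

With optimal one-way error correction on a channel with independent bit flips of probability $p$, the key rate per sifted bit is therefore at least
$$h(1-q/N)-H_{\rm bin}(p).$$
The analysis in [10] gives $h-bq/N-H_{\rm bin}(p)$. Neither bound uses the observed error rate to limit Eve's information.

## 7 Open Problems

We do not know whether $q+2\ell\le n+O(1)$ holds for all non-interactive protocols. A counterexample would have to violate both (i) and (ii) of Theorem 4.8.

It would also be useful to find the best error exponent in Theorem 3.3. Our constants have not been optimized for practical block lengths.

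## References

1. R. Ahlswede, P. Gács, J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 34, 1976.
2. S. Beigi, M. Tomamichel. Strong converses for quantum channel capacities from blowing-up lemmata. arXiv:2609.11771.
3. M. Berta, M. Christandl, R. Colbeck, J. Renes, R. Renner. The uncertainty principle in the presence of quantum memory. *Nature Physics* 6, 2010.
4. M. Berta, O. Fawzi, S. Wehner. Quantum to classical randomness extractors. arXiv:1111.2026.
5. N. Bouman, S. Fehr. Sampling in a quantum population, and applications. CRYPTO 2010.
6. H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. FOCS 1999.
7. H.-C. Cheng, M. Tomamichel. No information transmission through quantum channels above capacity. arXiv:2609.08998.
8. A. Coladangelo, J. Liu, Q. Liu, M. Zhandry. Hidden cosets and applications to unclonable cryptography. CRYPTO 2021.
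9. P. Coles, L. Yu, V. Gheorghiu, R. Griffiths. Information-theoretic treatment of tripartite systems and quantum channels. *Phys. Rev. A* 83, 2011.
10. I. Damgård, S. Fehr, R. Renner, L. Salvail, C. Schaffner. A tight high-order entropic quantum uncertainty relation with applications. CRYPTO 2007. arXiv:quant-ph/0612014.
11. I. Damgård, S. Fehr, L. Salvail, C. Schaffner. Cryptography in the bounded quantum-storage model. FOCS 2005. arXiv:quant-ph/0508222.
12. I. Damgård, S. Fehr, L. Salvail, C. Schaffner. Oblivious transfer and linear functions. CRYPTO 2006.
13. N. Datta, R. Renner. Smooth Rényi entropies and the quantum information spectrum. arXiv:0801.0282.
14. M. de la Salle. Orthogonalization of positive operator valued measures. arXiv:2103.14126.
15. F. Dupuis, O. Fawzi, S. Wehner. Entanglement sampling and applications. arXiv:1305.1316.
16. A. Grilo, P. Lamontagne. The round complexity of proofs in the bounded quantum storage model. arXiv:2405.18275.
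17. R. König, S. Wehner, J. Wullschleger. Unconditional security from noisy quantum storage. *IEEE Trans. Inf. Theory* 58, 2012.
18. N. Ng, M. Berta, S. Wehner. A min-entropy uncertainty relation for finite size cryptography. arXiv:1205.0842.

## A Proof of Theorem 4.8 (Lower Bound)

### A.1 The Effect of a Small Measurement

A *pinching* is a channel $\rho\mapsto\sum_t\Pi_t\rho\Pi_t$ given by a projective measurement.

**Lemma A.1.** *Suppose a list of size $1$ fails with probability at most $\eta$. After a pinching of the side information with at most $2^j$ outcomes, some list of size $100\cdot2^j$ fails with probability at most $0.02+2\eta$.*

*Proof.* Label the outcomes by $j$-bit strings. The pinching is the uniform mixture of the $2^j$ unitaries $U_i=\sum_t(-1)^{i\cdot t}\Pi_t$. Let $(T_s)$ be the given list, and apply Lemma 2.3 to $F_s=\sum_iU_iT_sU_i^*$ with $\nu=0.1$. Then $\|(1-P_s)U_iT_s\|\le0.1$, so
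$$\|(1-P_s)U_i\rho_s^{1/2}\|_2\le0.1\,\|\rho_s^{1/2}\|_2+\|(1-T_s)\rho_s^{1/2}\|_2.$$
Square, sum over $s$, and average over $i$. $\square$

The honest receiver with choice $c$ defines a list of size $1$ for $S_c$ on $AK$. Call it *decoder $c$*. A receiver who stores all of $A$ has both decoders, so Lemma 4.2 gives $q<n$. We may therefore assume that $\ell$ exceeds a large absolute constant. Put $j=\ell-10$.

Call a channel $\Delta$ on $A$ *mild* if, for each $c$, it can be written as a channel after which decoder $c$ fails with probability at most $0.01$, followed by a pinching with at most $2^j$ outcomes.

Suppose a $q$-qubit receiver can reproduce the output of a mild channel, except for aborting with probability at most $0.02$. By Lemma A.1, he has lists of size less than $L/10$ for both strings, each failing with probability at most $0.06$. Lemma 4.2 then gives $\varepsilon_0\ge0.78$, which is false. So no such receiver exists.

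### A.2 The General Bound and Case (ii)

Measuring $\min\{n,j\}$ qubits in any basis is mild. Its output can be reproduced from the outcome and the other qubits. Hence $q<n-\min\{n,j\}$, which gives $q+\ell<n+10$.

In case (ii), choose two disjoint sets of at most $j$ qubits each, containing $\min\{n,2j\}$ qubits in total. Measure the first in the honest bases for $c=0$ and the second in those for $c=1$. The two pinchings commute, and the one for $c$ does not affect decoder $c$. Their composition is therefore mild. Hence $q<n-\min\{n,2j\}$, which gives $q+2\ell<n+20$.

### A.3 Case (i)

Put $\eta=\varepsilon_0+2^{-\ell}$, which we may take to be as small as we like. All implied constants below are absolute.

*The outputs are nearly uniform.* Consider the receiver who follows the protocol with $c=0$ and keeps his classical data. He guesses $S_0$ except with probability $\varepsilon_0$. In the ideal state, he guesses it while $C'=1$ with probability at most $1/L$. Hence $\Pr[C'=1]\le2\varepsilon_0+1/L$.

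Replacing $S_1$ by a fresh uniform string therefore changes the distribution of $(K,S_0,S_1)$ by $O(\eta)$. The same holds for $S_0$. So $(S_0,S_1)$ is $O(\eta)$-close to uniform given $K$.

By Markov's inequality, there is a value $k'$ such that, given $K=k'$, the distance from uniform and both decoding errors are $O(\eta)$. This is the announcement that the attacker invents.

*Purification.* Let $\Psi_{AB}$ purify $\rho_A$. By (i), the sender's ensemble for each announcement $k$ has average $\rho_A$. For large enough $B$, it is therefore prepared by a projective measurement on $B$ with outcome $(s_0,s_1)$. Write $N^{c,k}_s$ for the projector onto $s_c=s$.

Dilate the honest POVM for $c$ to an isometry $J_c$ followed by a projective measurement. Write $D^{c,k}_s$ for the projector onto the outcomes that decode to $s$ under announcement $k$. For fixed $c$, all the $D^{c,k}_s$ commute.

Let $t_c$ be the first $j$ bits of $s_c$, and let $t=(t_0,t_1)$. Write $\hat N^c_{t_c}$ and $\hat D^c_{t_c}$ for the corresponding coarse-grained projectors at $k=k'$, and put $\hat N_t=\hat N^0_{t_0}\hat N^1_{t_1}$. For indexed families of operators, write $a\simeq b$ if $\sum_i\|(a_i-b_i)\Psi\|^2=O(\eta)$. Correctness for $k'$ gives
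$$\hat D^c_{t_c}J_c\simeq J_c\hat N^c_{t_c}.\tag8$$

*A measurement of both prefixes.* Put $e^c_{t_c}=J_c^*\hat D^c_{t_c}J_c$. Correctness and $\sqrt e\ge e$ give $\sqrt{e^c_{t_c}}\simeq\hat N^c_{t_c}$. Operators on $A$ commute with those on $B$, so
$$\sqrt{e^1_{t_1}}\sqrt{e^0_{t_0}}\simeq\hat N^0_{t_0}\sqrt{e^1_{t_1}}\simeq\hat N_t.$$
Multiply on the left by $1-\hat N_t$. This shows that the POVM $e_t=\sqrt{e^0_{t_0}}\,e^1_{t_1}\sqrt{e^0_{t_0}}$ satisfies $\sum_t\langle\Psi|e_t\hat N_t|\Psi\rangle\ge1-O(\eta)$. Expanding $\sum_t\|(e_t-\hat N_t)\Psi\|^2$ now gives both $e_t\simeq\hat N_t$ and $\sum_t\operatorname{tr}\rho_Ae_t^2\ge1-O(\eta)$.

We use the following result [14, Theorem 1.2]: if a POVM satisfies $\sum_t\operatorname{tr}\rho e_t^2>1-\epsilon$, then some projective measurement $\{\Pi_t\}$ on the same space satisfies $\sum_t\operatorname{tr}\rho(e_t-\Pi_t)^2<9\epsilon$.

We obtain a projective measurement on $A$ with $\Pi_t\simeq\hat N_t$. Equivalently, the outcomes of these two measurements differ with probability $O(\eta)$. Its marginals therefore satisfy $\Pi^c_{t_c}\simeq\hat N^c_{t_c}$. By (8),
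$$J_c\Pi^c_{t_c}\simeq\hat D^c_{t_c}J_c.\tag9$$

*The measurement is mild.* Its pinching is $\Delta_0\Delta_1=\Delta_1\Delta_0$, where $\Delta_c$ is the pinching by $\{\Pi^c_{t_c}\}$ and has $2^j$ outcomes.

For the real announcement $k$, an error of decoder $c$ corresponds to the projector $F=\sum_s(1-D^{c,k}_s)N^{c,k}_s$. This commutes with every $\hat D^c_{t_c}$. By (9), the error probability after $\Delta_c$ is
$$\sum_{t_c}\|FJ_c\Pi^c_{t_c}\Psi\|^2\le O(\eta)+2\sum_{t_c}\|F\hat D^c_{t_c}J_c\Psi\|^2=O(\eta)+2\|FJ_c\Psi\|^2.$$
The last term averages over $k$ to at most $2\varepsilon_0$. For small $\eta$, the channel $\Delta_0\Delta_1$ is thus mild.

*The measurement compresses.* The ranks of the $\Pi_t$ sum to $2^n$. At most one hundredth of the $2^{2j}$ outcomes therefore have rank above $100\cdot2^{n-2j}$. The outcome is $O(\eta)$-close to uniform, so these occur with probability at most $0.02$.

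The attacker aborts on these outcomes. Otherwise he records $t$ and stores the state, which lies in the range of $\Pi_t$. If $q\ge n-2j+7$, this reproduces the output of a mild channel, which Sect. A.1 rules out. Hence $q+2\ell<n+27$. $\square$
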